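# Minimax estimation for the stochastic wave equation from one observation window with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damped stochastic wave equation is observed through one scalar window up to time $T$. The damping $a$, the squared speed $b$ and the spatial covariance of the noise are all unknown. We assume that every mode is underdamped and that the fundamental mode is present in the observation. For position and velocity windows whose spectral coefficients decay at most polynomially, the local minimax error for $(a,b)$ is $T^{-1/2}\exp((1+o(1))\Lambda+O(1))$, where $\Lambda$ is the value of an explicit extremal problem involving $T$ and the eigenvalues. The rate $T^{-1/2}$ is attainable if and only if the reciprocals of the distinct eigenvalues are summable. On a smooth planar domain or a rectangle $D$, the error is at most of order $T^{-1/2}(\log T)^{2a^2|D|/(\pi b)}$, and this is the exact order for almost every rectangle. For almost every box in higher dimension, $\Lambda$ is found with its sharp constant. If the covariance is unknown but diagonal, the rate $T^{-1/2}$ is attained in every dimension.

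## 1. Introduction

Inference for hyperbolic stochastic equations has mostly relied on spatially rich data. Liu and Lototsky [14] use a growing number of Fourier modes, Ziebell [22] uses local measurements at shrinking scale, and Tiepner, Trabs and Ziebell [19] use fine grids. Minimum contrast estimators on a long time interval go back to Koski and Loges [11] and were developed by Maslowski and Pospíšil [15]. Janák applied them to the equation

$$
\frac{\partial^2u}{\partial t^2}=b\Delta u-2a\frac{\partial u}{\partial t}+Q^{1/2}\dot W\quad\text{in }\mathbb R_+\times D,\qquad u=0\quad\text{on }\mathbb R_+\times\partial D, \tag{1.1}
$$

where $D\subset\mathbb R^d$ is bounded and $Q$ is the spatial covariance of the noise. In [8] the whole solution $X=(u,\partial_tu)$ is observed. In [7] only *observation windows* $Y(t)=\langle X(t),z\rangle$ are observed, and estimators of $a$ and $b$ with error of order $T^{-1/2}$ are obtained.

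The results of [7] assume that $Q$ is diagonal in the eigenbasis of $\Delta$. Its estimators also contain $Q$, unless a ratio is formed from the position and velocity of a single exact eigenmode. An observer of ambient vibrations usually has none of this information. We ask how well $(a,b)$ can be estimated from one window when $Q$ is an unknown trace class operator.

Let $\alpha_1<\alpha_2<\dots$ be the *distinct* eigenvalues of $-\Delta$. Throughout we assume that $a^2<b\alpha_1$ and that the fundamental mode appears in the covariance function of $Y$. Put

$$
G_{jk}=\frac12\log\frac{b(\alpha_j-\alpha_k)^2+8a^2(\alpha_j+\alpha_k)}{b(\alpha_j-\alpha_k)^2},\qquad j\ne k. \tag{1.2}
$$

The numerator is the quantity $D_{j,k}$ that appears in the limiting variances of [7]. Define

$$
\Lambda(L)=\sup\Big\{\sum_{j\in I}G_{1j}:\ I\subset\{2,3,\dots\}\text{ finite},\ \sum_{j\in I\setminus\{k\}}G_{jk}\le L\ \text{ for all }k\in I\Big\}. \tag{1.3}
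$$

Let $\mathcal R_T$ be the minimax root mean square error for $(a,b)$ when $Q$ ranges over a small trace norm neighbourhood of a given operator. Our main result, Theorem 4.4, is

$$
\log\big(\sqrt T\,\mathcal R_T\big)=(1+o(1))\,\Lambda\big(\tfrac12\log T\big)+O(1). \tag{1.4}
$$

It holds for every spectrum of polynomial growth, with no gap condition, and for every position or velocity window whose spectral coefficients are bounded below by a negative power of $\alpha_k$. The upper bound holds for all windows, and the estimator uses neither $Q$ nor $z$. The lower bound holds even if $z$ is known.

In particular, the rate $T^{-1/2}$ is attainable exactly when $\sum_k1/\alpha_k<\infty$. This is true for a string. It fails for every domain with simple spectrum in dimension $d\ge2$. Evaluating (1.3) gives the following rates.

| Domain | Minimax error |
|---|---|
| interval | $\asymp T^{-1/2}$ |
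| almost every rectangle | $\asymp T^{-1/2}(\log T)^{2a^2\lvert D\rvert/(\pi b)}$ |
| almost every box, $d\ge3$ | $T^{-1/2}\exp\big((C_d+o(1))(\log T)^{(d-2)/(d-1)}\big)$ |

The constant $C_d$ is explicit. The last two rates are upper bounds for every smooth bounded domain of the same dimension and volume. The loss is caused by correlations of the noise between different modes. If $Q$ is unknown but diagonal, a position or velocity window gives the rate $T^{-1/2}$ in every dimension (Theorem 3.6).

The covariance of $Y$ is an infinite sum of damped exponentials with unknown amplitudes. Fitting such sums is a classical ill-conditioned problem. Overlapping resonances in modal analysis are discussed in [3], and Katz, Batenkov and Giordano [10] study exponential fitting for parabolic inverse problems. Passive imaging results such as [6] identify a medium from long-time correlations on an open set. We know of no earlier minimax result for the present problem.

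Several of our tools are classical. The condition $\sum1/\alpha_k<\infty$ is the Müntz–Szász condition [16]. Blaschke products are used to annihilate exponentials in control theory [4], and they are extremal in approximation problems for analytic functions [5]. Weighted Fekete points come from potential theory [18], and the density profile in Section 5 is a constrained equilibrium in the sense of Rakhmanov [17]. The main observation here is that Fekete sets for the kernel (1.2) yield both an optimal filter and a least favourable noise covariance.

Section 2 describes the model and the function $\Lambda$. Section 3 constructs the estimators, and Section 4 proves their optimality. Section 5 evaluates the rates for the Dirichlet Laplacian.

We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, and $(\phi,r)=\int_0^\infty\phi r\,dt$. Positive constants $c,C$ may change from line to line. They never depend on $T$, on the level $L$, or on a variable index or index set.

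## 2. Preliminaries

### 2.1. The model

Let $A$ be a self-adjoint operator with compact resolvent on an infinite dimensional real Hilbert space $H$. Let $-\alpha_k$, with $0<\alpha_1<\alpha_2<\dots$, be its distinct eigenvalues, and let $\pi_k$ be the eigenprojections. Put $\sigma_k=\sqrt{\alpha_k}$. The following assumptions hold throughout.

- **(A1)** $\sum_k\alpha_k^{-m}<\infty$ for some $m\in\mathbb N$.
- **(A2)** $\theta=(a,b)$ belongs to a compact rectangle $\Theta\subset(0,\infty)^2$ on which $a^2<b\alpha_1$.
- **(A3)** $Q$ is a nonnegative trace class operator on $H$.

As in [7], we write (1.1) on $V=\mathrm{Dom}((-A)^{1/2})\times H$ in the form

$$
dX=\mathcal AX\,dt+\begin{pmatrix}0\\Q^{1/2}dW\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}0&I\\bA&-2aI\end{pmatrix},
$$

where $W$ is a cylindrical Brownian motion. The semigroup $S(t)$ generated by $\mathcal A$ is exponentially stable, and there is a unique invariant measure $N(0,Q_\infty)$; see [2, 8]. We take $X$ stationary and observe $Y(t)=\langle X(t),z\rangle_V$ for $0\le t\le T$. Other initial conditions are covered in Remark 3.5.

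Put

$$
\omega_k=\sqrt{b\alpha_k-a^2},\qquad p_k=a+i\omega_k,\qquad P_k(s)=s^2+2as+b\alpha_k=(s+p_k)(s+\bar p_k).
$$

By (A2), $\omega_k\asymp\sigma_k$ and $|\nabla_\theta p_k|\le C\sigma_k$, uniformly on $\Theta$. Also, $\theta$ is a Lipschitz function of $p_1$.

**Lemma 2.1.** *For $t\ge0$, the covariance $r(t)=\mathbb E\,Y(t)Y(0)$ has the form*

$$
r(t)=r_{\theta,w}(t):=\sum_{k\ge1}\big(w_ke^{-p_kt}+\bar w_ke^{-\bar p_kt}\big),\qquad \sum_k|w_k|\le C\|Q\|\,\|z\|_V^2. \tag{2.1}
$$

*The amplitude $w_1$ is linear in $Q$ and jointly continuous in $(\theta,Q)$.*

*Proof.* The spaces $V_k=\pi_kH\times\pi_kH$ are orthogonal and invariant. On $V_k$ we have $S(t)=2\,\mathrm{Re}(e^{-p_kt}\Pi_k)$, where $\Pi_k=(\mathcal A+\bar p_k)/(\bar p_k-p_k)$ has norm at most $C\sigma_k/\omega_k\le C$. Hence $\|S(t)\|\le Ce^{-at}$ and $\|Q_\infty\|\le C\|Q\|$.

Decompose $r(t)=\langle S(t)Q_\infty z,z\rangle_V$ along the spaces $V_k$ and apply the Cauchy–Schwarz inequality. This gives (2.1). The last assertion follows from

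$$
Q_\infty=\int_0^\infty S(t)\,\mathrm{diag}(0,Q)\,S(t)^*\,dt
$$

and the strong continuity of $S(t)$ and $S(t)^*$ in $\theta$. ∎

For $M\ge1$, let $\mathcal C_M$ be the class of triples $(\theta,Q,z)$ with

$$
\theta\in\Theta,\qquad \mathrm{Tr}\,Q\le M,\qquad \|z\|_V\le M,\qquad |w_1|\ge1/M .
$$

The last condition says that the fundamental mode is present. Some such condition is needed, because a single unlabelled resonance determines only the product $b\alpha_k$. If $z$ has a nonzero component in $V_1$, then $w_1\neq0$ for $Q=\pi_1$, and hence for an open dense set of covariances. On $\mathcal C_M$ the sequence $w$ belongs to

$$
\mathcal W=\Big\{w:\ \sum_k|w_k|\le CM^3,\ |w_1|\ge1/M\Big\},
$$

where $C$ is the constant in (2.1).

We call $z=(z_1,0)$ a *position window* and $z=(0,z_2)$ a *velocity window*. These are the two types preferred in [7]. Their *spectral coefficients* are $\zeta_k=\alpha_k\|\pi_kz_1\|$ and $\zeta_k=\|\pi_kz_2\|$, respectively. Let $e_k\in\pi_kH$ be a unit vector in the direction of the corresponding projection. Then $Y$ is, respectively, the process

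$$
\Xi(t)=\sum_k\zeta_k\langle u(t),e_k\rangle \tag{2.2}
$$

or its derivative.

### 2.2. The function $\Lambda$

Let $\nu=a/\sqrt b$. For a finite index set $I$, put

$$
\beta_j(s)=\frac{P_j(-s)}{P_j(s)},\qquad B_I=\prod_{j\in I}\beta_j,\qquad U_k(I)=\sum_{j\in I\setminus\{k\}}G_{jk}.
$$

The function $B_I$ is a Blaschke product in the right half-plane, with zeros $p_j,\bar p_j$ for $j\in I$. We have

$$
P_j(-p_k)=b(\alpha_j-\alpha_k),\qquad P_j(p_k)=b(\alpha_j-\alpha_k)+4ap_k .
$$

Therefore $|\beta_j(p_k)|=e^{-G_{jk}}$, and

$$
|B_I(p_k)|=e^{-U_k(I)}\quad(k\notin I),\qquad |B_I'(p_k)|=\frac{\omega_k}{2a|p_k|}\,e^{-U_k(I)}\quad(k\in I). \tag{2.3}
$$

Moreover, $G_{1j}\asymp\alpha_j^{-1}$ and $G_{1j}=4\nu^2\alpha_j^{-1}+O(\alpha_j^{-2})$. For $\lambda\ge1$ we have $\log(1+\lambda x)\le\lambda\log(1+x)$, so

$$
G_{jk}(\theta')\le(1+C|\theta-\theta'|)\,G_{jk}(\theta). \tag{2.4}
$$

Let $\Lambda=\Lambda_\theta$ be the nondecreasing function (1.3). We call the sets allowed in (1.3) *$L$-admissible*.

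**Lemma 2.2.** *For $\theta\in\Theta$, $L\ge0$ and $K,n\in\mathbb N$, there is a finite set $I\subset\{k>K\}$ such that*

$$
\begin{aligned}
U_k(I)&\le L-n\log(1+\sigma_k)&&\text{for }k\in I,\\
U_k(I)&\ge L-n\log(1+\sigma_k)&&\text{for }k\notin I,\ k>K.
\end{aligned} \tag{2.5}
$$

*Proof.* Maximize

$$
\sum_{k\in I}\big(L-n\log(1+\sigma_k)\big)-\sum_{j,k\in I,\ j<k}G_{jk}
$$

over finite sets $I\subset\{k>K\}$. Only finitely many indices can increase this expression, so a maximizer exists. The two inequalities say that removing or adding one index does not increase it. ∎

We call such a set a *Fekete set* for $(\theta,L,K,n)$.

**Lemma 2.3.** *Let $F$ be analytic with $|F|\le1$ on $\mathrm{Re}\,s>0$. Suppose that $|F(p_k)|$ and $|F(\bar p_k)|$ are at most $e^{-L}(1+\sigma_k)^n$ for all $k>K$. Then*

$$
\Lambda(L)\le-\log|F(p_1)|+C,
$$

*where $C$ depends only on $A$, $\Theta$, $K$ and $n$.*

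*Proof.* Let $J$ be $L$-admissible. Removing the indices $k\le K$ changes $U_1(J)$ by at most $C$, so we may assume $J\subset\{k>K\}$. Apply the residue theorem to

$$
\frac{F(s)}{(1+s)^{n+2m}\,(s-p_1)\,B_J(s)}
$$

on $\mathrm{Re}\,s>\delta$, and let $\delta\downarrow0$. The boundary integral stays bounded, because $|B_J|=1$ on the imaginary axis.

By (2.3) and admissibility, the residues at $p_k$ and $\bar p_k$, $k\in J$, are at most $C\alpha_k^{-m}$ in modulus. Their sum is bounded by (A1). Hence the residue at $p_1$ is bounded, that is, $|F(p_1)|e^{U_1(J)}\le C$. ∎

**Lemma 2.4.** *The following statements hold uniformly on $\Theta$.*

1. *A Fekete set for $(\theta,L,K,n)$ satisfies $\Lambda(L)-C\le U_1(I)\le\Lambda(L)$, where $C$ depends on $K$ and $n$.*
2. *$\Lambda(L)\le L+C$ and $\Lambda(L+L')\le\Lambda(L)+\Lambda(L')+C$.*
3. *For every $\delta>0$ and all $x\ge x_0(\delta)$,*
$$
\Lambda(L)\le\sum_{k\ge2,\ \sigma_k\le x}G_{1k}+(1+\delta)\frac{2\nu L}{\pi x}+C. \tag{2.6}
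$$
*In particular, $\Lambda(L)=o(L)$.*
4. *$|\Lambda_\theta(L)-\Lambda_{\theta'}(L)|\le C(1+|\theta-\theta'|L)$.*

*Proof.* 1) The first line of (2.5) makes $I$ admissible. The second allows us to take $F=B_I$ in Lemma 2.3.

2) Take $F\equiv e^{-L}$ for the first bound. For the second, take $F=B_IB_{I'}$ with Fekete sets at the levels $L$ and $L'$.

3) Fix a small $\delta'>0$. Let $\mathfrak h$ be the harmonic measure of $\{i\omega:|\omega|\ge(1-\delta')\sqrt b\,x\}$ in the right half-plane. By the Poisson formula, $\mathfrak h(p_k)\ge1-C/(\delta'x)$ when $\sigma_k>x$ and $x$ is large. Also,

$$
\mathfrak h(p_1)\sim\frac{2\nu}{\pi(1-\delta')x}\qquad(x\to\infty).
$$

Let $O$ be analytic with $\log|O|=-(1+\delta')L\mathfrak h$. Apply Lemma 2.3 to $F=O\,B_{\{k\ge2:\ \sigma_k\le x\}}$.

4) With $h=|\theta-\theta'|$, inequality (2.4) gives $\Lambda_{\theta'}(L)\le(1+Ch)\Lambda_\theta((1+Ch)L)$. Now use part 2. ∎

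## 3. Parameter estimation

In this section constants depend on $A$, $\Theta$ and $M$, and $T$ is sufficiently large.

### 3.1. General noise covariance

Let $\ell=\log^2T$. Define the empirical covariance by

$$
\hat r(t)=\frac1{T-\ell}\int_0^{T-\ell}Y(v)Y(v+t)\,dv\quad(0\le t\le\ell),\qquad \hat r(t)=0\quad(t>\ell).
$$

Put $\xi=\hat r-r$ and $\Omega_T=\{\|\xi\|_2\le T^{-2/5}\}$.

**Lemma 3.1.** *Uniformly on $\mathcal C_M$, we have $\mathbb P(\Omega_T^c)\le CT^{-2}$. For every deterministic $\phi\in L^2(0,\infty)$,*

$$
\mathbb E|(\phi,\xi)|^2\le CT^{-1}\|\phi\|_2^2 .
$$

*Proof.* Since $|r(t)|\le Ce^{-a|t|}$, Wick's formula gives

$$
|\mathbb E\,\xi(t)\xi(t')|\le CT^{-1}e^{-a|t-t'|/2},\qquad t,t'\le\ell .
$$

On $(\ell,\infty)$ we have $\xi=-r$, whose norm there is at most $Ce^{-a\ell}$. The second assertion follows by Young's inequality.

For $t\le\ell$, the variable $\xi(t)$ lies in the second Wiener chaos, where all moments are equivalent [9, Theorem 5.10]. Minkowski's inequality gives $\mathbb E\|\xi\|_2^q\le C_q(\ell/T)^{q/2}$ for every $q\ge2$. Markov's inequality then gives the first assertion. ∎

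**Lemma 3.2.** *For every $\eta>0$ there is $\delta>0$ such that, for $\theta,\theta'\in\Theta$ and $w,w'\in\mathcal W$, the inequality $\|r_{\theta,w}-r_{\theta',w'}\|_2\le\delta$ implies $|\theta-\theta'|\le\eta$.*

*Proof.* The set $\Theta\times\mathcal W$ is compact under coordinatewise convergence. For $\mathrm{Re}\,s>0$, the Laplace transform

$$
\sum_k\Big(\frac{w_k}{s+p_k}+\frac{\bar w_k}{s+\bar p_k}\Big)
$$

is continuous on this set, because its tails are uniformly small. If the lemma failed, two points with $\theta\ne\theta'$ would have the same transform. But the transform is meromorphic in $\mathbb C$, and its poles of smallest modulus are $-p_1$ and $-\bar p_1$. These determine $\theta$. ∎

We next construct a filter that nearly annihilates every covariance with a prescribed parameter $\vartheta$. Fix $K\ge2$ and $\lambda>0$, to be chosen below. For a finite set $I\subset\{k>K\}$, let $I^*$ be the list consisting of $I$ and two copies of each of $2,\dots,K$. With $p_1$ and $\beta_j$ computed at $\vartheta$, put

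$$
F_{\vartheta,I}(s)=\frac{(s-p_1)(s-\bar p_1)^2}{(1+s)^8}\,B(s)E(s),
$$

where

$$
B=\prod_{j\in I^*}\beta_j,\qquad E(s)=\prod_{j\in I^*}\Big(1+\frac s{\sigma_j}\Big)^{-\lambda/\alpha_j}.
$$

Both $B$ and $E$ are bounded by $1$ in the right half-plane. By the Paley–Wiener theorem, $F_{\vartheta,I}$ is the Laplace transform of a function $\phi_{\vartheta,I}\in L^2(0,\infty)$.

**Lemma 3.3.** *There are $K$, $\lambda$ and $\eta_0>0$ with the following property. Let $\theta_\circ,\vartheta,\theta\in\Theta$ have mutual distances at most $\eta\le\eta_0$. Let $L\ge1$, let $I$ be a Fekete set for $(\theta_\circ,L,K,1)$, and let $w\in\mathcal W$. Then*

$$
|(\phi_{\vartheta,I},r_{\vartheta,w})|\le Ce^{-(1-C\eta)L}, \tag{3.1}
$$

$$
|(\phi_{\vartheta,I},r_{\theta,w})|\ge c|\vartheta-\theta|\exp\Big(-(1+C\eta)\Lambda_{\theta_\circ}(L)-C\sum_{j\in I}\sigma_j^{-3}\Big)-Ce^{-(1-C\eta)L}, \tag{3.2}
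$$

$$
\|\phi_{\vartheta,I}\|_2\le C,\qquad \|\phi_{\vartheta,I}-\phi_{\theta,I}\|_2\le CL|\vartheta-\theta|. \tag{3.3}
$$

*Proof.* Unprimed quantities are computed at $\vartheta$, and primed ones at $\theta$. Write $F=F_{\vartheta,I}$, $h=|\vartheta-\theta|$ and $\mu=|B(p_1')E(p_1')|$. Then

$$
(\phi_{\vartheta,I},r_{\theta,w})=\sum_k\big(w_kF(p_k')+\bar w_kF(\bar p_k')\big). \tag{3.4}
$$

Until $K$ is chosen, the constants below do not depend on it.

*Step 1: comparison of mode $k$ with the first mode.* For real $\omega$,

$$
-\log|\beta_j(a'+i\omega)|=\chi(\omega_j-\omega)+\chi(\omega_j+\omega),
$$

where

$$
\chi(y)=\frac12\log\Big(1+\frac{4aa'}{(a-a')^2+y^2}\Big)=\int_{|a-a'|}^{a+a'}\frac{t\,dt}{t^2+y^2}.
$$

Choose $C_1\ge2$ such that $\sigma_j\ge C_1\sigma_k$ implies $\omega_j\ge2\omega_k'+a+a'$ for all parameters in $\Theta$. Call $j$ *far* from $k$ if $\sigma_j\ge C_1\sigma_k$, and *near* otherwise. For each $k$, split $B=B_{\rm near}B_{\rm far}$ accordingly.

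Suppose that $j$ is far from $k$, or that $k=1<j$ and $\eta_0$ is small. Then $|\omega_j\pm\omega_k'|\ge c\sigma_j$, while $|\omega_k'-\omega_k|\le Ch\sigma_k$. The first formula for $\chi$ gives

$$
-\log|\beta_j(p_k')|=(1+O(h))\,G_{jk}. \tag{3.5}
$$

We claim that, for sufficiently large $\lambda$,

$$
|B_{\rm far}(p_k')E(p_k')|\le\mu\qquad(k\ge2). \tag{3.6}
$$

The second formula shows that $\chi$ is convex on $[a+a',\infty)$. For far $j$, the even function $\chi(\omega_j-\omega)+\chi(\omega_j+\omega)$ is therefore nondecreasing on $[0,\omega_k']$. Thus $|\beta_j(p_k')|\le|\beta_j(p_1')|$. Also, $|1+p_k'/\sigma_j|\ge|1+p_1'/\sigma_j|$ for every $j$.

For near $j$ we have

$$
|1+p_k'/\sigma_j|^2-|1+p_1'/\sigma_j|^2=b'(\alpha_k-\alpha_1)/\alpha_j\ge c,
$$

and hence $|1+p_k'/\sigma_j|\ge(1+c)|1+p_1'/\sigma_j|$. By (3.5), we can fix $\lambda$ so that $(1+c)^{-\lambda/\alpha_j}\le|\beta_j(p_1')|$ for all $j\ge2$. Multiplying over $j\in I^*$ proves (3.6).

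*Step 2: the terms of (3.4).* The polynomial factor of $F$ gives

$$
|F(p_1')|\ge ch\mu,\qquad |F(\bar p_1')|\le Ch^2\mu .
$$

A function bounded by $1$ in the half-plane has derivative at most $1/\mathrm{Re}\,s$. For $2\le k\le K$, the product $B_{\rm near}$ contains $\beta_k^2$, and $|\beta_k(p_k')|\le Ch\sigma_k$. By (3.6),

$$
|F(p_k')|+|F(\bar p_k')|\le Ch^2\mu .
$$

For $k>K$ we have $|B_{\rm near}(p_k')|\le|B_{\rm near}(p_k)|+Ch\sigma_k$. By (3.5), (2.4) and (2.5),

$$
|B_{\rm near}(p_k)B_{\rm far}(p_k')|\le|B(p_k)|^{1-Ch}\le(1+\sigma_k)e^{-(1-C\eta)L}.
$$

Together with (3.6), this yields

$$
|F(p_k')|+|F(\bar p_k')|\le Ch\sigma_K^{-4}\mu+Ce^{-(1-C\eta)L}.
$$

Setting $h=0$ in these estimates proves (3.1). In general, (3.4) has modulus at least

$$
h\mu\,(c-Ch-C\sigma_K^{-4})-Ce^{-(1-C\eta)L}.
$$

Choose $K$ large and $\eta_0$ small so that the bracket is at least $c/2$. By (3.5), (2.4) and Lemma 2.4,

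$$
-\log\mu\le(1+C\eta)\Lambda_{\theta_\circ}(L)+C\sum_{j\in I}\sigma_j^{-3}+C .
$$

This proves (3.2).

*Step 3: norms.* The first bound in (3.3) follows from Plancherel's theorem. For the second, use $\beta_j(s)=1-4as/P_j(s)$ and $|P_j(i\omega)|\ge c\alpha_j/(1+|\omega|)$. These give

$$
|\nabla_\vartheta\beta_j(i\omega)|\le C(1+|\omega|)^4/\alpha_j .
$$

Since $\sum_{j\in I}\alpha_j^{-1}\le C\Lambda_{\theta_\circ}(L)\le CL$, we obtain $|\nabla_\vartheta F(i\omega)|\le CL/(1+|\omega|)$. Apply Plancherel's theorem again. ∎

Set $L=\frac12\log T$. The estimator is constructed in two steps.

1. Choose $(\tilde\theta_T,\tilde w)\in\Theta\times\mathcal W$ minimizing $\|\hat r-r_{\vartheta,w}\|_2$ up to $1/T$. Searching a countable dense subset makes this choice measurable.
2. Fix a maximal $T^{-1/3}$-separated subset of $\Theta$. For each of its points $\theta_\circ$, fix a Fekete set $I(\theta_\circ)$ for $(\theta_\circ,L,K,1)$. Take the point $\theta_\circ$ nearest to $\tilde\theta_T$, and put
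$$
\hat\theta_T=\operatorname*{arg\,min}_{\vartheta\in\Theta,\ |\vartheta-\theta_\circ|\le2T^{-1/3}}\ \big|(\phi_{\vartheta,I(\theta_\circ)},\hat r)\big| .
$$

Ties are resolved lexicographically. Rounding a preliminary estimator to a grid is a device of Le Cam. The construction uses only the eigenvalues, $\Theta$ and $M$.

**Theorem 3.4.** *Assume (A1)–(A3). For every $\delta>0$ there is $C$ such that, uniformly on $\mathcal C_M$,*

$$
\big(\mathbb E|\hat\theta_T-\theta|^2\big)^{1/2}\le CT^{-1/2}\exp\big((1+\delta)\Lambda_\theta(\tfrac12\log T)\big). \tag{3.7}
$$

*If $\sum_k\alpha_k^{-3/2}<\infty$, one may take $\delta=0$. Moreover, $\hat\theta_T\to\theta$ almost surely along integer $T$.*

*Proof.* We work on $\Omega_T$. There $\|r_{\tilde\theta_T,\tilde w}-r\|_2\le3T^{-2/5}$. By Lemma 3.2, $|\tilde\theta_T-\theta|\le\eta_T$ for a deterministic $\eta_T\to0$.

Apply Lemma 3.3 with both the filter and the Fekete set taken at the true parameter. Use (3.1) for $r$ and (3.2) for $r_{\tilde\theta_T,\tilde w}$. Since $\sum_{j\in I}\sigma_j^{-3}\le C\Lambda(L)=o(L)$, we obtain

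$$
|\tilde\theta_T-\theta|\le T^{-2/5+o(1)}\le T^{-1/3}. \tag{3.8}
$$

Thus $\theta$ is feasible in the second step. Also, $\theta_\circ$ belongs to the deterministic set of grid points within $2T^{-1/3}$ of $\theta$, which has bounded cardinality. Let $Z$ be the maximum of $|(\phi_{\theta,I(\theta_\circ)},\xi)|$ over this set. Lemma 3.1 gives $\mathbb EZ^2\le C/T$.

Write $I=I(\theta_\circ)$. By (3.3), every feasible $\vartheta$ satisfies

$$
|(\phi_{\vartheta,I},\xi)|\le Z+CLT^{-1/3}T^{-2/5}\le Z+CT^{-1/2}.
$$

Apply Lemma 3.3 with $\eta=4T^{-1/3}$. The minimizing property and (3.1) give $|(\phi_{\hat\theta_T,I},r)|\le2Z+CT^{-1/2}$. By (3.2) and Lemma 2.4(4),

$$
|\hat\theta_T-\theta|\le C(Z+T^{-1/2})\exp\Big(\Lambda_\theta(L)+C\sum_{j\in I}\sigma_j^{-3}\Big).
$$

For every $x>0$,

$$
\sum_{j\in I}\sigma_j^{-3}\le\sum_{\sigma_j\le x}\sigma_j^{-3}+Cx^{-1}(\Lambda_\theta(L)+1).
$$

Choosing $x$ large proves (3.7) on $\Omega_T$. If $\sum\sigma_j^{-3}<\infty$, this sum is simply bounded. The event $\Omega_T^c$ contributes at most $CT^{-2}$ to the squared risk. The almost sure convergence follows from the Borel–Cantelli lemma. ∎

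**Remark 3.5.** The theorem also holds for a deterministic initial condition with $\|x_0\|_V\le M$. Coupling with the stationary solution changes $Y(t)$ by at most $Ce^{-at}\|x_0-X(0)\|_V$. This changes $\hat r(t)$ by $O(1/T)$ in every $L^q(\Omega)$, uniformly in $t\le\ell$. Lemma 3.1 therefore remains valid.

### 3.2. Diagonal noise covariance

If $Q$ commutes with $A$, each mode has one unknown real amplitude instead of a complex one. All modes can then be annihilated at a bounded cost.

**Theorem 3.6.** *Assume (A1)–(A3), and fix one of the two window types, position or velocity. There is an estimator $\check\theta_T$, using neither $Q$ nor $z$, such that*

$$
\mathbb E|\check\theta_T-\theta|^2\le C/T
$$

*for all $(\theta,Q,z)\in\mathcal C_M$ with $z$ of that type and $Q$ commuting with $A$.*

*Proof.* Write $\theta=(a',b')$ for the true parameter and $\vartheta=(a,b)$ for a trial parameter. Primed quantities are computed at $\theta$.

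The terms of (2.2) are independent damped oscillators. The covariance $r_k$ of the $k$th term satisfies

$$
-\dot r_k(t)=v_ke^{-a't}\sin\omega_k't,\qquad v_k=\frac{\zeta_k^2\langle Qe_k,e_k\rangle}{4a'\omega_k'}.
$$

The covariance of its derivative is $-\ddot r_k$. Hence $v_k\asymp\sigma_k^{\pm1}|w_k|$, with the plus sign for position windows. In both cases $v_1\ge c$ and $\sum_kv_k/\sigma_k\le C$.

Let $\psi$ be smooth and rapidly decreasing on $[0,\infty)$, with $\psi(0)=0$. Put $\phi=\dot\psi$ for a position window and $\phi(t)=\int_t^\infty\psi$ for a velocity window. Integration by parts gives

$$
(\phi,r)=\sum_kv_k\int_0^\infty\psi(t)e^{-a't}\sin(\omega_k't)\,dt. \tag{3.9}
$$

By (A1), there is a canonical product $\mathcal D$ with simple zeros at the $\alpha_k$ and $\log|\mathcal D(x)|\le C|x|^m$. Define

$$
\Gamma_\vartheta(\omega)=\frac{\mathcal D(x)^2e^{-x^{2m}}}{\omega-\omega_1},\qquad x=\frac{\omega^2+a^2}b.
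$$

This entire function has a simple zero at $\omega_1$ and double zeros at all the other points $\pm\omega_k$. It decreases rapidly in every horizontal strip, together with its derivatives in $\omega$ and $\vartheta$. Thus $\Gamma_\vartheta(\omega)=\int_{\mathbb R}g_\vartheta(t)e^{-i\omega t}dt$, where $g_\vartheta$ and its derivatives decay faster than every exponential. For $\tau>0$, take

$$
\psi_\vartheta(t)=e^{at}\big(g_\vartheta(t-\tau)-g_\vartheta(-t-\tau)\big),
$$

and let $\phi_\vartheta$ be the corresponding function $\phi$.

Put $\delta=a'-a$ and $h=|\theta-\vartheta|$. The integral in (3.9) equals

$$
\int_{\mathbb R}g_\vartheta(t-\tau)e^{-\delta|t|}\sin(\omega_k't)\,dt .
$$

Replacing $|t|$ by $t$ changes it by at most $Che^{-\tau}/\sigma_k$, as one integration by parts on $(-\infty,0)$ shows. After this replacement it equals

$$
\frac{e^{-\delta\tau}}{2i}\Big(e^{i\omega_k'\tau}\Gamma_\vartheta(-\omega_k'-i\delta)-e^{-i\omega_k'\tau}\Gamma_\vartheta(\omega_k'-i\delta)\Big).
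$$

For small $h$, the simple zero gives $|\Gamma_\vartheta(\omega_1'-i\delta)|\ge ch$. Every other value of $\Gamma_\vartheta$ here is $O(h^2/\sigma_k)$, by the double zeros and rapid decrease. Therefore $(\phi_\theta,r)=0$, and

$$
|(\phi_\vartheta,r)|\ge e^{-\delta\tau}(ch-Ch^2)-Che^{-\tau},
$$

with constants independent of $\tau$. Fix $\tau$ large. The right-hand side is then at least $ch/2$ for all sufficiently small $h$.

Let $\check\theta_T$ minimize $|(\phi_\vartheta,\hat r)|$ over $\vartheta\in\Theta$ with $|\vartheta-\tilde\theta_T|\le T^{-1/3}$. The map $\vartheta\mapsto\phi_\vartheta\in L^2$ is Lipschitz. On $\Omega_T$, (3.8) therefore gives

$$
c|\check\theta_T-\theta|\le2|(\phi_\theta,\xi)|+CT^{-1/3}T^{-2/5}.
$$

Lemma 3.1 completes the proof. ∎

## 4. Optimality of the estimator

Fix an interior point $\theta_0$ of $\Theta$, a covariance $Q_0$, and a position or velocity window $z$. Assume that $\zeta_k>0$ for all $k$ and that $w_1\ne0$ at $(\theta_0,Q_0,z)$. Define the local minimax risk by

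$$
\mathcal R_T=\inf_{\hat\theta}\ \sup_{\substack{|\theta-\theta_0|\le1/\log T\\ Q\ge0,\ \|Q-Q_0\|_1\le\varepsilon}}\big(\mathbb E_{\theta,Q}|\hat\theta-\theta|^2\big)^{1/2}. \tag{4.1}
$$

The infimum is over all estimators based on $(Y(t),0\le t\le T)$, which may use $z$, $\theta_0$ and $Q_0$. We take any fixed $\varepsilon>0$ small enough that, for large $T$, this neighbourhood lies in some $\mathcal C_M$. This is possible by Lemma 2.1.

Constants in this section may depend on $\theta_0,Q_0,z$ and $\varepsilon$. Unless indicated otherwise, all quantities are computed at $\theta_0$.

**Lemma 4.1.** *Let $f_0,f_1$ be the spectral densities of two real centred stationary Gaussian processes with continuous paths. Suppose that*

$$
C_0^{-1}\le(1+\omega^2)^2f_0(\omega)\le C_0,\qquad \Big|\frac{f_1(\omega)}{f_0(\omega)}-1\Big|\le\frac\eta{1+|\omega|},\qquad \eta\le\frac12 .
$$

*Then the Kullback–Leibler divergence of the law of the second process on $[0,T]$ from that of the first is at most $C(T+1)\eta^2$. The constant $C$ depends only on $C_0$.*

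*Proof.* It suffices to consider finitely many times $t_j\in[0,T]$. Let $(\psi_i)$ be obtained by orthonormalizing the functions $e^{it_j\omega}$ in $L^2(f_0\,d\omega)$. In the corresponding coordinates, the covariance matrices are $I$ and $I+\Sigma$, where

$$
\Sigma_{ij}=\int\psi_i\bar\psi_j(f_1-f_0)\,d\omega,\qquad \|\Sigma\|\le\tfrac12 .
$$

By Bessel's inequality, the divergence is at most

$$
\|\Sigma\|_{HS}^2\le\int\Big(\frac{f_1}{f_0}-1\Big)^2\sum_i|\psi_i|^2f_0\,d\omega .
$$

Let $\psi=\sum_jx_je^{it_j\omega}$. Then $\psi(\omega)/(1-i\omega)^2$ is the Fourier transform of

$$
\varphi(t)=\sum_jx_j(t-t_j)_+e^{-(t-t_j)}.
$$

This function vanishes for $t<0$. For $t>T$ it lies in the span of $e^{-(t-T)}$ and $(t-T)e^{-(t-T)}$. Hence $\|\varphi\|_{L^1}^2\le C(T+1)\|\varphi\|_{L^2}^2$, and consequently

$$
|\psi(\omega)|^2f_0(\omega)\le C(T+1)\|\psi\|^2_{L^2(f_0)}.
$$

Taking the supremum over unit vectors $\psi$ gives $\sum_i|\psi_i|^2f_0\le C(T+1)$. ∎

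For $Q$ supported on finitely many eigenspaces of $A$, put

$$
f_{\theta,Q}(s)=\sum_{j,k}\frac{\zeta_j\zeta_k\langle Qe_j,e_k\rangle}{P_j(s)P_k(-s)}.
$$

This is an even rational function with real coefficients. The process $\Xi$ in (2.2) has spectral density $f_{\theta,Q}(i\omega)/2\pi$. The next lemma shows that a change of $Q$ can produce arbitrary complex residues at the higher modes.

**Lemma 4.2.** *Let $J\ni1$ be a finite index set. Let $\varphi$ be an even real rational function which is $O(|s|^{-6})$ at infinity. Suppose that its poles are simple and lie among $\pm p_k,\pm\bar p_k$, $k\in J$. Let $\varrho_k$ be its residue at $p_k$, and put*

$$
\mathcal E=\sum_{k\in J\setminus\{1\}}\sigma_k^{12}(1+\zeta_k^{-2})|\varrho_k| .
$$

*There are operators $\Delta^\pm\ge0$, supported on the span of $\{e_k:k\in J\}$, such that $\varphi=f_{\theta_0,\Delta^+}-f_{\theta_0,\Delta^-}$. For all $\theta\in\Theta$, they satisfy*

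$$
\mathrm{Tr}\,\Delta^\pm\le C\mathcal E,\qquad f_{\theta,\Delta^\pm}(i\omega)\le\frac{C\mathcal E}{(1+|\omega|)^4},\qquad |\nabla_\theta f_{\theta,\Delta^\pm}(i\omega)|\le\frac{C\mathcal E}{(1+|\omega|)^5}. \tag{4.2}
$$

*Proof.* Put $R_k(s)=P_k(s)P_k(-s)$. For $k\ge2$,

$$
R_1(p_k)=b(\alpha_1-\alpha_k)\big(b(\alpha_1-\alpha_k)+4ap_k\big).
$$

Thus $|R_1(p_k)|\asymp\sigma_k^4$ and $|\mathrm{Im}(1/R_1(p_k))|\asymp\sigma_k^{-5}$. Also, $|R_k'(p_k)|\asymp\sigma_k^2$. We can therefore choose real $x_k,y_k$ with

$$
x_k+\frac{y_k}{R_1(p_k)}=R_k'(p_k)\varrho_k,\qquad |x_k|+|y_k|\le C\sigma_k^7|\varrho_k| .
$$

Subtract $\sum_{k\ge2}\big(x_k/R_k+y_k/(R_1R_k)\big)$ from $\varphi$. By evenness and reality, the only remaining poles are simple poles at the zeros of $R_1$. The difference is $O(|s|^{-4})$, so it equals $x_1/R_1$ for a real constant $x_1$. Comparing coefficients of $s^{-4}$ at infinity gives $x_1=-\sum_{k\ge2}x_k$.

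The function $1/R_k$ is $f_{\theta_0,Q}$ for $Q=\zeta_k^{-2}e_k\otimes e_k$. The function $1/(R_1R_k)$ is $f_{\theta_0,Q}$ for $Q=\tilde e_k\otimes\tilde e_k$, where

$$
\tilde e_k=\frac{e_1/\zeta_1-e_k/\zeta_k}{b_0(\alpha_k-\alpha_1)}.
$$

Collect the rank one terms with positive coefficients in $\Delta^+$, and those with negative coefficients, with their signs reversed, in $\Delta^-$. This gives the representation and the trace bound.

At a general $\theta$, the two types of terms give $1/R_k$ and $(b/b_0)^2/(R_1R_k)$, with $R_1,R_k$ computed at $\theta$. We have

$$
|P_k(i\omega)|\ge c(1+\omega^2)/\sigma_k,\qquad |\nabla_\theta P_k(i\omega)|\le C\alpha_k(1+|\omega|).
$$

Each of these functions is therefore at most $C\sigma_k^2(1+|\omega|)^{-4}$, with gradient at most $C\sigma_k^5(1+|\omega|)^{-5}$. Summation proves (4.2). ∎

**Proposition 4.3.** *There are $K$, $C_2\ge2$, $c>0$ and $T_0$ with the following property. If $T\ge T_0$ and a finite set $I\subset\{k>K\}$ satisfies*

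$$
e^{C_2U_1(I)}+e^{U_1(I)}\sum_{k\in I}\sigma_k^{12}(1+\zeta_k^{-2})e^{U_k(I)}\le\sqrt T, \tag{4.3}
$$

*then $\mathcal R_T\ge cT^{-1/2}e^{U_1(I)}$. The same bound holds for estimation of $a$ alone and of $b$ alone.*

*Proof.* Since $Y$ is a function of $\Xi$, we may assume that $\Xi$ is observed. Truncate $Q_0$ to the first $K\ge2$ eigenspaces, and add a small positive multiple of $e_1\otimes e_1$. For large $K$ this gives $Q_*\ge0$ with

$$
\|Q_*-Q_0\|_1\le\varepsilon/2,\qquad f_{\theta_0,Q_*}(i\omega)\asymp(1+|\omega|)^{-4}.
$$

Let $\mathbf v$ be either coordinate vector in $\mathbb R^2$. Let $\dot f$ be the derivative of $f_{\theta,Q_*}$ at $\theta_0$ in the direction $\mathbf v$. It is even and $O(|s|^{-5})$, hence $O(|s|^{-6})$. Its poles have order at most two and lie among $\pm p_k,\pm\bar p_k$, $k\le K$. Let $d_k$ be its coefficient of $(s-p_k)^{-2}$.

*Step 1: removal of the double poles.* Write $B=B_I$ and $U=U_1(I)$. For $k\le K<j$, formula (1.2) gives $G_{j1}\le G_{jk}\le CG_{j1}$. Therefore

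$$
e^{-CU}\le|B(p_k)|\le e^{-U}\qquad(k\le K). \tag{4.4}
$$

By interpolation, there is a real polynomial $q$ of degree less than $2K$ such that

$$
\Psi(s)=\frac{q(s)}{\prod_{k\le K}P_k(-s)^2}
$$

has coefficient $d_kB(p_k)$ at $(s-p_k)^{-2}$ for each $k\le K$. By (4.4), the coefficients of $q$ are $O(e^{-U})$. Put

$$
g(s)=\frac{\Psi(s)}{B(s)}+\frac{\Psi(-s)}{B(-s)}.
$$

Since $|B|=1$ on the imaginary axis,

$$
|g(i\omega)|\le Ce^{-U}(1+|\omega|)^{-5}. \tag{4.5}
$$

All poles of $\Psi/B$ lie in the right half-plane, and its double pole coefficients agree with those of $\dot f$. Hence $\varphi=\dot f-g$ satisfies the hypotheses of Lemma 4.2 with $J=\{1,\dots,K\}\cup I$.

For $k\in I$, (2.3) gives

$$
|\varrho_k|=|\Psi(p_k)/B'(p_k)|\le Ce^{U_k(I)-U}.
$$

For $k\le K$, (4.4) and $|B'(p_k)|\le1/a$ give $|\varrho_k|\le Ce^{CU}$. With $C_2$ large enough, condition (4.3) thus implies

$$
e^{2U}(1+\mathcal E)\le C\sqrt T. \tag{4.6}
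$$

*Step 2: two hypotheses.* Let $\Delta^\pm$ be given by Lemma 4.2. For a small constant $\delta>0$, put $h=\delta T^{-1/2}e^U$ and $\theta_h=\theta_0+h\mathbf v$. Consider

$$
(\theta_0,\ Q_*+h\Delta^+)\qquad\text{and}\qquad(\theta_h,\ Q_*+h\Delta^-).
$$

By (4.3) and (4.6), $h\le\delta T^{-1/4}$ and $h\mathcal E\le C\delta$. For small $\delta$ and large $T$, both pairs therefore belong to the neighbourhood in (4.1).

Let $f_0,f_1$ be their functions $f_{\theta,Q}$. By (4.2), $f_0(i\omega)\asymp(1+|\omega|)^{-4}$. Moreover,

$$
f_1-f_0=\big(f_{\theta_h,Q_*}-f_{\theta_0,Q_*}-h\dot f\big)+hg+h\big(f_{\theta_h,\Delta^-}-f_{\theta_0,\Delta^-}\big).
$$

Taylor's formula, (4.5), (4.2) and (4.6) give

$$
\Big|\frac{f_1(i\omega)}{f_0(i\omega)}-1\Big|\le C\,\frac{he^{-U}+h^2(1+\mathcal E)}{1+|\omega|}\le\frac{C\delta T^{-1/2}}{1+|\omega|}.
$$

By Lemma 4.1, the divergence between the two laws is at most $C\delta^2$. Fix $\delta$ so that their total variation distance is at most $1/2$, using Pinsker's inequality. Le Cam's two-point bound [20, Chapter 2] then gives a root mean square error of at least $ch$ for the coordinate in the direction $\mathbf v$. ∎

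**Theorem 4.4.** *Assume (A1)–(A3). Let $\theta_0$ be an interior point of $\Theta$. Let $z$ be a position or velocity window with $\zeta_k>0$ for all $k$, and suppose that $w_1\ne0$ at $(\theta_0,Q_0,z)$. Write $L=\frac12\log T$ and $\Lambda=\Lambda_{\theta_0}$. For every sufficiently small $\varepsilon>0$, the risk (4.1) has the following properties.*

1. *If $\sum_k1/\alpha_k<\infty$, then $\mathcal R_T\asymp T^{-1/2}$. Otherwise $\sqrt T\,\mathcal R_T\to\infty$.*
2. *If $\zeta_k\ge c\alpha_k^{-q}$ for some $c,q>0$ and all $k$, then*
$$
\log\big(\sqrt T\,\mathcal R_T\big)=(1+o(1))\Lambda(L)+O(1).
$$
3. *If, in addition, $\sum_k\alpha_k^{-3/2}<\infty$ and $\sup_{t\ge1}(\Lambda(2t)-\Lambda(t))<\infty$, then*
$$
\mathcal R_T\asymp T^{-1/2}e^{\Lambda(L)}.
$$

*The upper bounds are attained by $\hat\theta_T$. The lower bounds hold for $a$ and $b$ separately.*

*Proof.* All upper bounds follow from Theorem 3.4 and Lemma 2.4(4). Note that $\Lambda$ is bounded if $\sum1/\alpha_k<\infty$.

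1) Every fixed finite set $I\subset\{k>K\}$ satisfies (4.3) for large $T$. The empty set gives $\mathcal R_T\ge cT^{-1/2}$. If $\sum1/\alpha_k=\infty$, then $U_1(I)$ can be made arbitrarily large, while the constant in Proposition 4.3 does not depend on $I$.

2) By (A1), we can choose $n$ so large that

$$
\sum_k\sigma_k^{12}(1+\zeta_k^{-2})(1+\sigma_k)^{-n}\le\tfrac12 .
$$

Put $L'=L-\Lambda(L)$, and let $I$ be a Fekete set for $(\theta_0,L',K,n)$. By (2.5), the second term of (4.3) is at most $\frac12e^{\Lambda(L')+L'}\le\frac12\sqrt T$. The first is $T^{o(1)}$, by Lemma 2.4(3). Proposition 4.3 and Lemma 2.4(1) give

$$
\mathcal R_T\ge cT^{-1/2}\exp\Lambda\big(L-\Lambda(L)\big). \tag{4.7}
$$

By Lemma 2.4(2) and (3), for every $\delta>0$,

$$
\Lambda\big(L-\Lambda(L)\big)\ge\Lambda(L)-\Lambda(\Lambda(L))-C\ge(1-\delta)\Lambda(L)-C_\delta .
$$

3) Use (4.7), the inequality $L-\Lambda(L)\ge L/2$ for large $L$, and Theorem 3.4 with $\delta=0$. ∎

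**Remark 4.5.** The operator $Q_0$ may be diagonal. Theorems 3.6 and 4.4 then show that, when $\sum1/\alpha_k=\infty$, allowing arbitrarily small off-diagonal perturbations destroys the rate $T^{-1/2}$. The least favourable covariances above have finite rank. Our lower bounds do not address classes in which the noise is required to be spatially rough.

## 5. Examples

Let $A$ be the Dirichlet Laplacian on $D\subset\mathbb R^d$, where $D$ is a box or a bounded domain with smooth boundary. Weyl's law gives (A1).

For $d=1$ we have $\sum1/\alpha_k<\infty$, so the minimax rate is $T^{-1/2}$. For $d\ge2$ the series diverges whenever the multiplicities are bounded. This includes generic smooth domains, whose spectra are simple [21].

Let $N(x)=\#\{k:\sigma_k\le x\}$ and $\kappa=(2\pi)^{-d}|\mathbb B_d|\,|D|$, where $\mathbb B_d$ is the unit ball. Weyl's law gives $N(x)\le(\kappa+o(1))x^d$. For $d=2$ we also have $N(x)\le\kappa x^2+O(x\log x)$; see [1, Chapter VI]. To obtain equality in the estimates below, we use the following condition.

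- **(R)** For some $\kappa'\in\mathbb R$, $\delta\in(0,1)$ and $c,C>0$,
$$
N(x)=\kappa x^d+\kappa'x^{d-1}+O(x^{d-1-\delta}),\qquad \sigma_{k+1}-\sigma_k\ge c\sigma_k^{-C}.
$$

**Theorem 5.1.** *Recall that $\nu=a/\sqrt b$. If $d=2$, then for $L\ge1$,*

$$
\Lambda(L)\le\frac{2\nu^2|D|}\pi\log L+O(1).
$$

*If $d\ge3$, then*

$$
\Lambda(\tfrac12\log T)\le(C_d+o(1))(\log T)^{\frac{d-2}{d-1}},\qquad C_d=\frac{d-1}{d-2}\,\frac\nu\pi\,(4\pi\nu d\kappa)^{\frac1{d-1}}.
$$

*Under (R), both inequalities are equalities.*

*Proof.* Define $y$ by $d\kappa y^{d-1}=L/(2\pi\nu)$. Partial summation bounds $\sum_{k\ge2,\,\sigma_k\le y}G_{1k}$ by

$$
8\nu^2\kappa\log y+O(1)\quad(d=2),\qquad (1+o(1))\frac{4\nu^2d\kappa}{d-2}\,y^{d-2}\quad(d\ge3).
$$

Also, $2\nu L/(\pi y)=4\nu^2d\kappa y^{d-2}$. Inequality (2.6) with $x=y$ proves both upper bounds.

Now assume (R). Put $g(t)=\frac12\log(1+4\nu^2/t^2)$. This function decreases in $|t|$, and $\int_{\mathbb R}g=2\pi\nu$. From

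$$
\frac{8\nu^2(\alpha_j+\alpha_k)}{(\alpha_j-\alpha_k)^2}=\frac{4\nu^2}{(\sigma_j-\sigma_k)^2}+\frac{4\nu^2}{(\sigma_j+\sigma_k)^2}
$$

we obtain

$$
G_{jk}\le g(\sigma_k-\sigma_j)+g(\sigma_k+\sigma_j). \tag{5.1}
$$

Fix $\epsilon\in(0,1/4)$. Divide the positive half-line into cells of length $l=y^{-\delta/2}$. By (R), a cell $(x,x+l]\subset(0,y/\epsilon]$ contains

$$
l\big(d\kappa x^{d-1}+o(y^{d-1})\big)
$$

points $\sigma_k$, uniformly in $x$. Put $n_0=\lfloor(1-\epsilon)Ll/(2\pi\nu)\rfloor$. From each such cell, retain $n_0$ indices $k\ge2$, or all of them if there are fewer. Call the resulting set $I$.

To estimate $U_k(I)$ for $k\in I$, reflect the cells and the retained points about zero, and use (5.1). By the gap condition, the cell containing $\sigma_k$ and its two neighbours contribute $O(n_0\log y)=o(L)$. By monotonicity of $g$, the remaining cells contribute at most

$$
\frac{n_0}l\int_{\mathbb R}g\le(1-\epsilon)L .
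$$

Thus $I$ is $L$-admissible for large $L$.

If $d=2$, then $I$ contains all $k\ge2$ with $\sigma_k\le y/2$. Hence $U_1(I)\ge8\nu^2\kappa\log y-C$, as required. If $d\ge3$, then

$$
U_1(I)\ge(1-o(1))\,4\nu^2d\kappa\int_{\epsilon y}^{y/\epsilon}\min\big(x^{d-1},(1-\epsilon)y^{d-1}\big)\frac{dx}{x^2}.
$$

As $\epsilon\downarrow0$, the integral divided by $y^{d-2}$ tends to $(d-1)/(d-2)$. This matches the upper bound. ∎

**Example 5.2 (boxes).** Condition (R) holds for almost every choice of side lengths $l_1,\dots,l_d$, where $d\ge2$. The eigenvalues are $\pi^2\sum_in_i^2/l_i^2$ with $n_i\ge1$. By the Borel–Cantelli lemma, for almost every choice,

$$
\Big|\sum_im_il_i^{-2}\Big|\ge c|\mathbf m|^{-d}\qquad\text{for all }\mathbf m\in\mathbb Z^d\setminus\{0\}.
$$

This gives simplicity of the spectrum and the gap condition. Landau's theorem counts the lattice points in a $d$-dimensional ellipsoid dilated by $x$ with error $O(x^{d-2+2/(d+1)})$; see [12]. Inclusion–exclusion over the coordinate hyperplanes then gives the expansion of $N(x)$ with $\delta=1/3$.

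The hypothesis on the window in Theorem 4.4(2) holds, for instance, for the average velocity over almost every sub-box. Its spectral coefficients are constant multiples of products of factors $n_i^{-1}|\sin(n_is_i)\sin(n_it_i)|$. For almost all $s_i,t_i$, each factor is at least $cn_i^{-5}$.

Under the hypotheses of Theorem 4.4(2), we conclude that, for almost every rectangle,

$$
\mathcal R_T\asymp T^{-1/2}(\log T)^{2a^2|D|/(\pi b)}.
$$

For almost every three-dimensional box,

$$
\log\big(\sqrt T\,\mathcal R_T\big)\sim\Big(\Big(\frac{2a}{\pi\sqrt b}\Big)^3|D|\log T\Big)^{1/2}.
$$

Here $(a,b)=\theta_0$. By Theorems 3.4 and 5.1, the corresponding upper bounds hold for every smooth bounded domain and every window, uniformly on $\mathcal C_M$ in the planar case.

**Example 5.3 (the square).** For $D=(0,\pi)^2$, the $\alpha_k$ are the distinct integers that are sums of two positive squares. If $\alpha_k\le x^2$, then

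$$
\sum_{j\ne k,\ \alpha_j\le x^2}G_{jk}\le\sum_{n\in\mathbb Z\setminus\{0\}}\frac12\log\Big(1+\frac{16\nu^2x^2}{n^2}\Big)\le4\pi\nu x .
$$

Thus $\{k\ge2:\sigma_k\le L/(4\pi\nu)\}$ is $L$-admissible. Together with (2.6) at $x=L$, this gives

$$
\Lambda(L)=4\nu^2\sum_{\alpha_k\le L^2}\alpha_k^{-1}+O(1).
$$

Under the hypotheses of Theorem 4.4(2), part 3 of that theorem applies and yields

$$
\mathcal R_T\asymp T^{-1/2}\exp\Big(\frac{4a^2}b\sum_{\alpha_k\le\log^2T}\frac1{\alpha_k}\Big).
$$

By Landau [13], the number of $\alpha_k\le x$ is asymptotic to $K_0x/\sqrt{\log x}$, where $K_0$ is the Landau–Ramanujan constant. The exponent is therefore asymptotic to $8\sqrt2\,K_0\,\nu^2\sqrt{\log\log T}$. The multiplicities of the square make estimation strictly easier than on almost every rectangle.

**Remark 5.4.** Formula (1.4) covers every smooth bounded domain, but we have verified (R) only for almost every box. Whether the explicit bounds of Theorem 5.1 are equalities for a typical smooth domain remains open. This is a question about the spacing of its eigenvalues.
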